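\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cUi}{\mathcal{U}_{\mathrm{iid}}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\title{A Minimax Lower Bound on Factor Strength\\ over an Arbitrary Metric Space and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y(\beta)$ be an $N\times T$ matrix, $N\ge T$, equal to a low-rank signal plus errors with independent entries that have sub-Gaussian increments in $\beta$. The index $\beta$ ranges over a separable metric space $\B$ of diameter at most one. A bound of Franguridi and Moon implies that the maximal rank of the signal can be estimated when its weakest factor has strength of order $\sqrt N+\gamma_2(\B)$. We show that on \emph{every} such space there are iid Gaussian errors under which no procedure, even one that knows the error law, can detect a factor whose strength is a small multiple of
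\[
\Lambda=(NT)^{1/4}+N^{1/4}\gamma_4(\B)+\gamma_2(\B),
\]
where $\gamma_2,\gamma_4$ are Talagrand's functionals. The rate of Franguridi and Moon is minimax under their error assumptions, and it remains so for iid errors when $N\asymp T$. For iid errors of unknown law and ranks below $T/2$, a chaining estimator attains $\Lambda$ for detecting a factor, and for counting factors when only the loadings vary with $\beta$. For counting without that restriction, our upper bound has $\sqrt{\gamma_2}$ in place of $\gamma_4$.
\end{abstract}

\section{Introduction}

The number of factors in a large panel is usually read off the singular values of the data matrix, as in \citet{BaiNg} and \citet{Onatski}. For a single $N\times T$ matrix the limits of such methods are well understood. With iid standard Gaussian errors, a rank one signal can be detected if its singular value is a large multiple of $(NT)^{1/4}$, and cannot if it is a small multiple. Refinements and variants are given by \citet{OMH}, \citet{CMW} and \citet{EJ}.

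With functional data one observes a family of matrices $Y(\beta)=L(\beta)+U(\beta)$, where $L(\beta)$ has low rank and $\beta$ belongs to a metric space $(\B,d)$; see \citet{TNH} for a related model. \citet{FM} proved that errors with independent entries and sub-Gaussian increments satisfy
\begin{equation}\label{E:FM}
\E\sup_{\beta}\|U(\beta)\|\le C\left(\sqrt{\max(N,T)}+\gamma_2(\B,d)\right).
\end{equation}
They used this to estimate the maximal rank of $L(\beta)$ by thresholding $\sup_\beta s_l(Y(\beta))$, where $s_l$ is the $l$-th largest singular value. Their estimator finds every factor whose strength is a large multiple of the right hand side of \eqref{E:FM}.

Could another estimator find weaker factors? The majorizing measure theorem \citep{Tal87} does not answer this question. It says that Gaussian errors are as large as $\gamma_2$ somewhere on $\B$, which is a statement about one statistic. The errors at nearby values of $\beta$ are strongly dependent, and a procedure that combines them may see a signal far below the noise level. This really happens: in Remark (iii) of Section~\ref{S:main}, a Gaussian error process whose canonical metric is proportional to $d$ allows detection at strength $o(\gamma_2)$.

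In this paper we prove a lower bound that applies to all procedures and all separable metric spaces. Let $N\ge T$, and normalize the diameter of $\B$ to be at most one. We construct iid Gaussian errors, with increments controlled by $d$, under which an extra factor of strength a small multiple of
\begin{equation}\label{E:Lambda}
\Lambda=(NT)^{1/4}+N^{1/4}\gamma_4(\B,d)+\gamma_2(\B,d)
\end{equation}
changes the law of the whole observed process by only a small amount in total variation. The first term is the classical one. The last shows that the functional in \eqref{E:FM} is an information-theoretic barrier. The middle term involves a second functional, $\gamma_4$, which does not appear in \eqref{E:FM} and matters only in unbalanced panels.

We give two applications. First, the minimax strength under the error assumptions of \citet{FM} has exact order $\sqrt N+\gamma_2$. When $N\asymp T$, even knowing that the errors are iid with a given Gaussian law does not improve the worst case. Second, for iid errors of unknown law and ranks below $T/2$, we show that $\Lambda$ is the exact order for detecting a factor, and for counting factors that do not vary with $\beta$ (their loadings may). The optimal procedure examines the \emph{differences} $Y(\beta)-Y(\tilde\beta)$ along a chain. In an example, thresholding $\sup_\beta\|Y(\beta)\|$ loses a factor $(N/T)^{1/8}$, whatever nonrandom threshold is used. For counting with iid errors when the factors also vary with $\beta$, we prove an upper bound with $\sqrt{\gamma_2}$ in place of $\gamma_4$. It matches \eqref{E:Lambda} in several cases, including Euclidean balls of every dimension, but we do not close this gap in general.

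The construction draws on two earlier lines of work. One is the description of Talagrand's functionals by trees of separated sets \citep{Tal87,Tal92,Tal05}. The other is the second moment method for testing \citep{IS}, in particular for a signal planted along a path of a tree \citep{ACHZ} or on an unknown member of a family of sets \citep{ABDL}. In those testing problems the noise is white and the graph or family is given. Here the tree has to be found inside $\B$, and the noise has to be built from it. The fourth root in $\gamma_4$ has its origin in chi-square testing \citep{Baraud}, and the use of scale-dependent critical values is familiar from \citet{DS}. We know of no earlier lower bound of this kind over a general metric space.

Section~\ref{S:lower} contains the lower bound, Section~\ref{S:appl} the applications, and Section~\ref{S:example} the example. Section~\ref{S:concl} concludes. Two auxiliary proofs are in the appendix. The letters $c,C$ stand for positive absolute constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. A prime denotes transposition.

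\section{Lower bound on factor strength}\label{S:lower}

\subsection{Talagrand's functionals and separated trees}

An increasing sequence of subsets $\B_k\subset\B$ is \emph{admissible} if $|\B_0|=1$ and $|\B_k|\le 2^{2^k}$. For $\alpha\in\{2,4\}$ put
\[
\gamma_\alpha=\gamma_\alpha(\B,d)=\inf_{(\B_k)}\sup_{\beta\in\B}\sum_{k\ge0}2^{k/\alpha}d(\beta,\B_k),
\]
with the infimum over admissible sequences. Clearly $\gamma_4\le\gamma_2$.

This definition is suited to upper bounds. For lower bounds we need an object whose existence shows that $\gamma_\alpha$ is large. A \emph{separated tree} in $A\subset\B$ is a finite rooted tree with a nonempty set $A_\nu\subset A$ at each node $\nu$, subject to the following rule. Every node that is not a leaf has some number $m\ge2$ of children, and there is $r>0$ such that the sets of these children
\begin{center}
lie in the set of the parent, have diameter at most $r$, and are at mutual distance at least $2r$.
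\end{center}
For each of these children $\nu$ we write $m_\nu=m$ and $r_\nu=r$. A \emph{branch} $\omega$ is the list of nodes $\nu_1,\dots,\nu_J$ on a path from the root to a leaf, with the root left out. If $\B$ has diameter at most one, the rule gives
\begin{equation}\label{E:radii}
r_{\nu_1}\le \tfrac12,\qquad r_{\nu_{j+1}}\le \tfrac12 r_{\nu_j}.
\end{equation}
The \emph{$\alpha$-size} of the tree is
\[
\min_\omega\sum_{\nu\in\omega}r_\nu(\log m_\nu)^{1/\alpha},
\]
which is zero for a tree with one node. Let $F_\alpha(A)$ be the supremum of the $\alpha$-sizes of separated trees in $A$.

The next result is a form of Talagrand's partitioning theorem. We include a proof, following the greedy argument of \citet{Tal92}, because we need this particular definition of a tree and both values of $\alpha$.

\begin{theorem}[Separated trees]\label{T:tree}
If $(\B,d)$ has diameter at most one, then $\gamma_\alpha\le C(1+F_\alpha(\B))$ for $\alpha\in\{2,4\}$.
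\end{theorem}
\begin{proof}
See Appendix~\ref{A:tree}.
\end{proof}

\subsection{The main result}\label{S:main}

We observe the $N\times T$ matrices
\[
Y(\beta)=L(\beta)+U(\beta),\qquad\beta\in\B,
\]
where $N\ge T$. The case $T>N$ follows by transposition.

\begin{assum}\label{As:space}
$(\B,d)$ is a separable metric space of diameter at most one.
\end{assum}

\begin{assum}\label{As:errors}
The entries $u_{it}(\cdot)$ of $U(\cdot)$ are independent mean zero processes such that, for all $\beta,\tilde\beta\in\B$,
\[
\|u_{it}(\beta)\|_{\psi_2}\le1,\qquad \|u_{it}(\beta)-u_{it}(\tilde\beta)\|_{\psi_2}\le d(\beta,\tilde\beta).
\]
\end{assum}

\begin{assum}\label{As:signal}
The signal $L:\B\to\R^{N\times T}$ is nonrandom and continuous.
\end{assum}

Here $\|Z\|_{\psi_2}=\inf\{K>0:\E e^{Z^2/K^2}\le2\}$. For a centered Gaussian variable this is at most twice the standard deviation. Assumption~\ref{As:errors} is the condition imposed on the innovations by \citet{FM}, with their constants set to one. The bound on the diameter costs nothing: the increments never exceed $2$ in $\psi_2$ norm, so replacing $d$ by $\min(d,1)$ only changes constants. Suprema of random quantities are taken over a fixed countable dense subset of $\B$.

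Let $\cU$ be the set of error laws satisfying Assumption~\ref{As:errors}, and let $\cUi$ consist of those whose entries are identically distributed processes. The number of factors and their strength are
\[
R(L)=\max_\beta\operatorname{rank}L(\beta),\qquad S(L)=\sup_\beta s_{R(L)}(L(\beta)),
\]
with $S(0)=\infty$.

Fix a matrix $L_0$ of rank $R\le T/2$, possibly zero, and a number $\delta\in(0,1/2]$. We try to add one more factor to the constant signal $L_0$. Consider signals of the form
\begin{equation}\label{E:alt}
L(\beta)=L_0+a(\beta)\lambda f',
\end{equation}
where $a\ge0$ is continuous and $\lambda,f$ are unit vectors orthogonal to the column space and the row space of $L_0$, respectively. We say that strength $\theta$ \emph{can be $\delta$-hidden} if there are a Gaussian error law in $\cUi$ and a finitely supported prior on signals \eqref{E:alt} with $\sup_\beta a(\beta)\ge\theta$ such that the following holds: the law of the process $Y$ under this prior is within total variation distance $\delta$ of its law under $L\equiv L_0$.

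Put $N_0=N-R\ge N/2$ and $T_0=T-R\ge T/2$, and fix orthonormal bases of the two orthogonal complements. In all our priors $\lambda$ and $f$ are independent, and their coordinates in these bases are independent random signs divided by $\sqrt{N_0}$ and $\sqrt{T_0}$. A tilde will denote an independent copy. Since $\lambda'\tilde\lambda$ is an average of $N_0$ independent signs,
\begin{equation}\label{E:signs}
\E\exp(t\lambda'\tilde\lambda)\le\exp\left(t^2/(2N_0)\right),\qquad t\in\R,
\end{equation}
and likewise for $f$.

We use the standard second moment bound. If $\mu$ is a random vector with finite support, the chi-square divergence $\chi^2$ of the mixture of $N(\mu,I)$ from $N(0,I)$ satisfies $1+\chi^2=\E\exp(\mu'\tilde\mu)$. The total variation distance is at most $\frac12\sqrt{\chi^2}$. Hence
\begin{equation}\label{E:second}
\E\exp(\mu'\tilde\mu)\le(1-\delta^2)^{-1}\quad\text{implies that the total variation distance is at most }\delta.
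\end{equation}

The first term of $\Lambda$ comes from the classical calculation. Let $U(\beta)=G/2$ for all $\beta$, where $G$ has iid standard normal entries, and let $a(\beta)=\frac\delta2(N_0T_0)^{1/4}$. Then $\mu$ is the matrix $\delta(N_0T_0)^{1/4}\lambda f'$, viewed as a vector. With $g$ an independent standard normal variable, two uses of \eqref{E:signs} give
\[
\E e^{\mu'\tilde\mu}\le\E e^{\delta^4T_0(f'\tilde f)^2/2}
=\E e^{\delta^2\sqrt{T_0}\,g\,f'\tilde f}\le\E e^{\delta^4g^2/2}=(1-\delta^4)^{-1/2}\le(1-\delta^2)^{-1}.
\]
Thus
\begin{equation}\label{E:classical}
\text{strength }\ \delta(NT)^{1/4}/3\ \text{ can be $\delta$-hidden.}
\end{equation}

For the other two terms we attach an independent Gaussian matrix to each node of a separated tree. The matrix is spread over a neighborhood of the node's set by the function
\[
\varphi_\nu(\beta)=\min\left\{r_\nu/2,\ \left(r_\nu-d(\beta,A_\nu)\right)_+\right\},\qquad\nu\ne\text{root}.
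\]
Each $\varphi_\nu$ is $1$-Lipschitz and equals $r_\nu/2$ on $A_\nu$. The first lemma shows that the whole family is Lipschitz, with a constant that does not depend on the depth of the tree.

\begin{lem}\label{L:bump}
Under Assumption~\ref{As:space}, for every separated tree in $\B$ and all $\beta,\tilde\beta\in\B$,
\[
\sum_\nu\varphi_\nu(\beta)^2\le1,\qquad
\sum_\nu\left(\varphi_\nu(\beta)-\varphi_\nu(\tilde\beta)\right)^2\le18\,d(\beta,\tilde\beta)^2 .
\]
\end{lem}
\begin{proof}
The functions of two siblings are never positive at the same point, because their sets are at distance at least $2r_\nu$. Next, let $\nu$ be a child of a node $\zeta$ other than the root. If $\varphi_\nu(\beta)>0$, then $d(\beta,A_\zeta)<r_\nu\le r_\zeta/2$. Therefore
\begin{equation}\label{E:core}
\varphi_\nu(\beta)>0\quad\text{implies}\quad\varphi_\zeta(\beta)=r_\zeta/2.
\end{equation}
It follows that the nodes with $\varphi_\nu(\beta)>0$ form an initial segment $\nu_1,\dots,\nu_J$ of a branch, and that $\varphi_{\nu_j}(\beta)=r_{\nu_j}/2$ for $j<J$. By \eqref{E:radii},
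\begin{equation}\label{E:tail}
\sum_{l=j}^J\varphi_{\nu_l}(\beta)\le2\varphi_{\nu_j}(\beta),\qquad 1\le j\le J.
\end{equation}
Taking $j=1$ proves the first claim.

For the second, let $j$ be the first index with $\varphi_{\nu_j}(\tilde\beta)<\varphi_{\nu_j}(\beta)$, if there is one. Then $\varphi_{\nu_j}(\tilde\beta)<r_{\nu_j}/2$, so \eqref{E:core} gives $\varphi_{\nu_l}(\tilde\beta)=0$ for all $l>j$. In particular $\varphi_{\nu_{j+1}}(\beta)\le d(\beta,\tilde\beta)$ if $j<J$. Bounding the $j$-th term by $d(\beta,\tilde\beta)$ and the later ones by \eqref{E:tail}, we get
\[
\sum_\nu\left(\varphi_\nu(\beta)-\varphi_\nu(\tilde\beta)\right)_+\le3\,d(\beta,\tilde\beta).
\]
The same holds with $\beta$ and $\tilde\beta$ exchanged. Square the two inequalities and add them.
\end{proof}

The second lemma plants a factor along a random branch. Each node receives only as much signal as the uncertainty about the branch can conceal, but these amounts add up at the leaf.

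\begin{lem}\label{L:hide}
Let Assumption~\ref{As:space} hold, let $\alpha\in\{2,4\}$, and put $\kappa_2=1$ and $\kappa_4=N_0^{1/4}$. If $\B$ contains a separated tree of $\alpha$-size $s>0$, then strength $\delta\kappa_\alpha s/40$ can be $\delta$-hidden.
\end{lem}
\begin{proof}
Let $G_\nu$ be independent $N\times T$ matrices with iid standard normal entries, and set
\begin{equation}\label{E:noise}
U(\beta)=\frac1{10}\sum_\nu\varphi_\nu(\beta)G_\nu .
\end{equation}
By Lemma~\ref{L:bump} and $2\sqrt{18}<10$, this Gaussian law belongs to $\cUi$.

Choose a branch $\omega$, independently of $\lambda$ and $f$, by starting at the root and moving at each step to a uniformly chosen child. It passes through $\nu$ with probability $e^{-H_\nu}$, where $H_\nu$ is the sum of $\log m_\zeta$ over the nodes $\zeta\neq\text{root}$ on the path to $\nu$, including $\nu$ itself. At the root put $H=0$. Writing $\nu^-$ for the parent of $\nu$, define
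\[
a_\nu=\delta\kappa_\alpha\left(H_\nu^{1/\alpha}-H_{\nu^-}^{1/\alpha}\right),\qquad
a(\beta)=\frac1{10}\sum_{\nu\in\omega}a_\nu\varphi_\nu(\beta).
\]

\emph{The factor is strong.} Let $\omega=(\nu_1,\dots,\nu_J)$ and $\beta\in A_{\nu_J}$. Then $\varphi_{\nu_j}(\beta)=r_{\nu_j}/2$ for every $j$. Summation by parts, with $r_{\nu_{J+1}}=0$, together with \eqref{E:radii} and $H_\nu\ge\log m_\nu$, gives
\[
a(\beta)=\frac{\delta\kappa_\alpha}{20}\sum_{j=1}^J\left(r_{\nu_j}-r_{\nu_{j+1}}\right)H_{\nu_j}^{1/\alpha}
\ge\frac{\delta\kappa_\alpha}{40}\sum_{j=1}^Jr_{\nu_j}(\log m_{\nu_j})^{1/\alpha}\ge\frac{\delta\kappa_\alpha s}{40}.
\]

\emph{The factor is hidden.} Under the signal \eqref{E:alt},
\[
Y(\beta)=L_0+\frac1{10}\sum_\nu\varphi_\nu(\beta)\,(G_\nu+\mu_\nu),\qquad \mu_\nu=a_\nu\mathbf 1\{\nu\in\omega\}\,\lambda f'.
\]
So the entire process $Y$ is a fixed function of the finite Gaussian array $(G_\nu+\mu_\nu)$, and $L\equiv L_0$ corresponds to $\mu=0$. It suffices to check \eqref{E:second} for this array.

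Let $H$ be the value of $H_\nu$ at the last node shared by $\omega$ and $\tilde\omega$, and put $H=0$ if they share none. Since the $a_\nu$ are nonnegative and telescope,
\[
\mu'\tilde\mu=Q\,(\lambda'\tilde\lambda)(f'\tilde f),\qquad
Q=\sum_{\nu\in\omega\cap\tilde\omega}a_\nu^2\le\Big(\sum_{\nu\in\omega\cap\tilde\omega}a_\nu\Big)^2=\delta^2\kappa_\alpha^2H^{2/\alpha}.
\]
If $\alpha=2$, then $\mu'\tilde\mu\le Q\le\delta^2H$. If $\alpha=4$, then \eqref{E:signs} and $|f'\tilde f|\le1$ give
\[
\E\left[e^{\mu'\tilde\mu}\mid\omega,\tilde\omega\right]\le e^{Q^2/(2N_0)}\le e^{\delta^4H/2}.
\]
In both cases $\E e^{\mu'\tilde\mu}\le\E e^{\delta^2H}$.

Fix $\omega$ and $t>0$. The event $H\ge t$ requires $\tilde\omega$ to pass through the first node of $\omega$ with $H_\nu\ge t$. This has probability at most $e^{-t}$. So $H$ is stochastically dominated by a standard exponential variable, and $\E e^{\delta^2H}\le(1-\delta^2)^{-1}$.
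\end{proof}

We now combine the three constructions. By Theorem~\ref{T:tree} and $N^{1/4}\le(NT)^{1/4}$,
\[
\Lambda\le C\max\left\{(NT)^{1/4},\ N^{1/4}F_4(\B),\ F_2(\B)\right\}.
\]
If the maximum is the first term, use \eqref{E:classical}. Otherwise apply Lemma~\ref{L:hide} to a tree whose size is at least half of $F_\alpha(\B)$, or is as large as we please if $F_\alpha(\B)=\infty$. The nonzero singular values of the signal \eqref{E:alt} are those of $L_0$ together with $a(\beta)$, when the latter is positive. This proves our main result.

\begin{theorem}\label{T:main}
Let Assumption~\ref{As:space} hold and $N\ge T$. Let $L_0$ have rank $R\le T/2$, let $\delta\in(0,1/2]$, and let $\theta$ be a finite number with
\[
0<\theta\le c\,\delta\left((NT)^{1/4}+N^{1/4}\gamma_4(\B,d)+\gamma_2(\B,d)\right).
\]
Then strength $\theta$ can be $\delta$-hidden. In particular, suppose that $R=0$ or $s_R(L_0)\ge\theta$. Then there are a Gaussian error law in $\cUi$ and a finite set $\mathcal A$ of signals of the form \eqref{E:alt}, each with $R(L)=R+1$ and $S(L)\ge\theta$, such that every estimator $\hat R$ satisfies
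\[
\Prb_{L_0}(\hat R\ne R)+\max_{L\in\mathcal A}\Prb_L(\hat R\ne R+1)\ge1-\delta .
\]
The estimator may depend on $L_0$ and on the error law.
\end{theorem}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] For $L_0=0$ we may use the coordinate bases. The hidden factor is then pervasive: all entries of $L(\beta)$ have the same absolute value. Its directions $\lambda$ and $f$ do not depend on $\beta$.

\item[(ii)] Taking $\delta\to0$ shows that, at any strength $o(\Lambda)$, no test does asymptotically better than a coin toss under the least favorable errors. If $\gamma_2=\infty$, no finite strength suffices uniformly over Gaussian laws in $\cUi$.

\item[(iii)] The error law cannot be replaced by an arbitrary Gaussian law whose canonical metric is comparable to $d$. Let $\B$ be the Euclidean ball of radius $1/2$ in $\R^p$, so that $\gamma_\alpha\asymp p^{1/\alpha}$. Let $u_{it}(\beta)=g_{it}'\beta/2$ with $g_{it}$ iid $N(0,I_p)$. If $Y$ is not linear in $\beta$, then $L\neq0$ for certain. If it is linear, its $pNT$ coefficients are independent normal variables of variance $1/4$, and their mean has Euclidean norm at least $\sup_\beta\|L(\beta)\|$. A chi-square test therefore detects strength $C(pNT)^{1/4}$, which is $o(\gamma_2)$ if $p/(NT)\to\infty$.

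Now average these errors with an independent copy of the errors in Theorem~\ref{T:main}. The canonical metric is still comparable to $d$, but strength $c\delta\sqrt p$ is now hidden, since adding independent noise cannot increase total variation. Thus two Gaussian laws with comparable canonical metrics, and hence comparable expected suprema, can have detection thresholds of different orders.
\end{itemize}

\section{Applications}\label{S:appl}

In this section Assumptions~\ref{As:space}--\ref{As:signal} hold and $N\ge T\ge3$. Let $\cL$ be the set of signals with $R(L)<T/2$. Let $\cL_c\subset\cL$ consist of the signals with \emph{common factors}, that is, $L(\beta)=\lambda(\beta)f'$ with a fixed $f\in\R^{T\times R(L)}$. The signals in the simulation design of \citet{FM} are of this form. So are the signals in Theorem~\ref{T:main}.

For a class $\mathcal P$ of error laws and a class $\mathcal K$ of signals, the \emph{minimax strength} $\theta^*(\mathcal P,\mathcal K)$ is the infimum of all $\theta$ for which some estimator satisfies
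\[
\Prb\left(\hat R\ne R(L)\right)\le1/4\qquad\text{for all error laws in $\mathcal P$ and all $L\in\mathcal K$ with }S(L)\ge\theta.
\]
Theorem~\ref{T:main}, with $R=0$ and $\delta=1/4$, gives
\begin{equation}\label{E:lower}
\theta^*(\cU,\cL)\ge\theta^*(\cUi,\cL)\ge\theta^*(\cUi,\cL_c)\ge c\Lambda.
\end{equation}
In proving upper bounds we may assume that $\gamma_2<\infty$.

\subsection{Optimality of singular value thresholding}

The estimator of \citet{FM} is
\[
\hat R_{\mathrm{FM}}=\#\left\{l:\ \sup_\beta s_l(Y(\beta))\ge\psi\right\}.
\]
The tail form of \eqref{E:FM}, given in Remark (i) after their Theorem~2, implies that under Assumptions~\ref{As:space} and~\ref{As:errors}
\[
\sup_\beta\|U(\beta)\|\le C(\sqrt N+\gamma_2)
\]
with probability at least $1-2e^{-N}$. Let $\psi$ be twice this bound. By Weyl's inequality, $\hat R_{\mathrm{FM}}=R(L)$ on this event whenever $S(L)\ge2\psi$.

In the other direction, \eqref{E:lower} supplies the term $\gamma_2$. The term $\sqrt N$ is forced by heteroskedasticity. Let $\epsilon$ be a vector of $N$ independent signs and $e_T$ the last coordinate vector of $\R^T$. The matrix $\epsilon e_T'/2$, constant in $\beta$, can be read as an error satisfying Assumption~\ref{As:errors}, with no signal. It can also be read as a randomly chosen rank one signal of strength $\sqrt N/2$, with no error. Every estimator fails with probability at least $1/2$ under one of these readings. We have proved the following.

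\begin{theorem}\label{T:FM}
Under Assumptions~\ref{As:space}--\ref{As:signal}, with $N\ge T\ge3$,
\[
\theta^*(\cU,\cL)\asymp\sqrt N+\gamma_2(\B,d),
\]
and $\hat R_{\mathrm{FM}}$ with threshold $\psi=C(\sqrt N+\gamma_2)$ attains this order.
\end{theorem}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] If $N/T$ is bounded, then $\Lambda$ has order $\sqrt N+\gamma_2$. By Theorem~\ref{T:main}, the rate of $\hat R_{\mathrm{FM}}$ then cannot be improved even for iid Gaussian errors of known law.

\item[(ii)] \citet{FM} also allow moving average errors whose coefficients have a summable envelope. That class contains $\cU$, and \eqref{E:FM} holds in it with a constant depending on the envelope. By Markov's inequality the minimax strength still has order $\sqrt N+\gamma_2$, with that dependence.

\item[(iii)] The strength condition in \citet{FM} is $S(L)\ge\varepsilon\sqrt{NT}$ for some $\varepsilon>0$. Let $T\to\infty$, and let $\B$ vary with the sample size. Then $R(L)$ can be estimated consistently, uniformly over $\cU$ and over such signals in $\cL$, for every $\varepsilon>0$, \emph{if and only if} $\gamma_2=o(\sqrt{NT})$. Sufficiency follows from the error bound $2e^{-N}$ above. Necessity follows from Theorem~\ref{T:main}, applied along a subsequence on which $\gamma_2/\sqrt{NT}$ is bounded away from zero. For a fixed space the condition is simply $\gamma_2<\infty$.
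\end{itemize}

\subsection{A chaining estimator for identically distributed errors}

With iid errors, the Gram matrix $U(\beta)'U(\beta)$ is close to a multiple of the identity, which can be subtracted. The same is true for a difference $U(\beta)-U(\tilde\beta)$, with fluctuations smaller by the factor $d(\beta,\tilde\beta)^2$. We use the following estimate for a single matrix.

\begin{lem}\label{L:one}
Let $W$ be an $N\times T$ matrix with iid mean zero entries of variance $\tau^2$ and $\psi_2$ norm at most $\rho$. Let $M$ be a nonrandom $N\times T$ matrix, let $x\ge T$, and put $b^2=C_0\rho^2(\sqrt{Nx}+x)$ for a suitable absolute constant $C_0$. With probability at least $1-e^{-x}$, every unit vector $v\in\R^T$ satisfies
\begin{equation}\label{E:one}
\tfrac12\|Mv\|^2-b^2\le\|(M+W)v\|^2-N\tau^2\le\tfrac32\|Mv\|^2+b^2.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{A:one}.
\end{proof}

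For $\alpha=2,4$ choose an admissible sequence $(\B_k^{(\alpha)})$ that comes within $1$ of the infimum defining $\gamma_\alpha$. For $k\ge1$ put $\B_k=\B^{(2)}_{k-1}\cup\B^{(4)}_{k-1}$. Then $|\B_k|\le2^{2^k}$ and
\begin{equation}\label{E:both}
\sup_\beta\sum_{k\ge1}2^{k/\alpha}d(\beta,\B_k)\le C(1+\gamma_\alpha),\qquad\alpha=2,4.
\end{equation}
Let $k_0$ be the least integer with $2^{k_0}\ge T$. We form a countable family of \emph{links} $\ell$, each with a data matrix $D_\ell$ and a radius $\rho_\ell$.
\begin{itemize}
\item At level $k_0$ there is one link for each $\beta\in\B_{k_0}$, with $D_\ell=Y(\beta)$ and $\rho_\ell=1$.
\item At level $k>k_0$ there is one link for each pair $(\beta,\tilde\beta)\in\B_k\times\B_{k-1}$, with $D_\ell=Y(\beta)-Y(\tilde\beta)$ and $\rho_\ell=d(\beta,\tilde\beta)$.
\end{itemize}
For a link at level $k$, let $b_\ell$ be the number $b$ of Lemma~\ref{L:one} with $\rho=\rho_\ell$ and $x=2^{k+2}$. Call a unit vector $v\in\R^T$ \emph{quiet} if
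\[
\|D_\ell v\|^2-s_T(D_\ell)^2\le2b_\ell^2\qquad\text{for every link }\ell.
\]
Define $\hat R_{\mathrm{ch}}$ as the smallest codimension of a subspace of $\R^T$ whose unit vectors are all quiet. This estimator depends on $(\B,d)$ but not on the error law. In particular, $\hat R_{\mathrm{ch}}\ge1$ exactly when $s_1(D_\ell)^2-s_T(D_\ell)^2>2b_\ell^2$ for some link.

\begin{theorem}\label{T:iid}
Let Assumptions~\ref{As:space}--\ref{As:signal} hold, with $N\ge T\ge3$ and errors in $\cUi$.
\begin{itemize}
\item[(a)] \emph{Detection.} With probability at least $1-e^{-T}$, we have $\hat R_{\mathrm{ch}}=0$ if $L=0$, and $\hat R_{\mathrm{ch}}\ge1$ if $L\in\cL$ and $\sup_\beta\|L(\beta)\|\ge C\Lambda$. By Theorem~\ref{T:main}, the order $\Lambda$ is optimal.
\item[(b)] \emph{Counting common factors.} If $L\in\cL_c$ and $S(L)\ge C\Lambda$, then $\hat R_{\mathrm{ch}}=R(L)$ with probability at least $1-e^{-T}$. Hence
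\[
\theta^*(\cUi,\cL_c)\asymp(NT)^{1/4}+N^{1/4}\gamma_4+\gamma_2 .
\]
\item[(c)] \emph{Counting general factors.}
\[
c\Lambda\le\theta^*(\cUi,\cL)\le C\left((NT)^{1/4}+N^{1/4}\sqrt{\gamma_2}+\gamma_2\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are \eqref{E:lower}. Write $D_\ell=M_\ell+W_\ell$, where $M_\ell$ is the signal part, and let $\tau_\ell^2$ be the variance of an entry of $W_\ell$. There are at most $2^{2^{k+1}}$ links at level $k$, and
\[
\sum_{k\ge k_0}2^{2^{k+1}}e^{-2^{k+2}}\le\sum_{k\ge k_0}e^{-2^{k+1}}\le e^{-T}.
\]
So \eqref{E:one} holds for all links at once with probability at least $1-e^{-T}$. For (a) and (b) we work on this event.

Each $M_\ell$ has rank at most $2R(L)<T$, so it has a nonzero kernel. The upper inequality in \eqref{E:one} at a kernel vector, and the lower inequality at all $v$, give $|s_T(D_\ell)^2-N\tau_\ell^2|\le b_\ell^2$. Consequently
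\[
\tfrac12\|M_\ell v\|^2-2b_\ell^2\le\|D_\ell v\|^2-s_T(D_\ell)^2\le\tfrac32\|M_\ell v\|^2+2b_\ell^2 .
\]
Two conclusions follow. A unit vector annihilated by every $L(\beta)$ is quiet. A quiet vector satisfies $\|M_\ell v\|\le\sqrt8\,b_\ell$ for every link.

Fix $\beta$, and let $\pi_k$ be a point of $\B_k$ nearest to it. By \eqref{E:both}, $\pi_k\to\beta$. Since $L$ is continuous,
\[
L(\beta)=L(\pi_{k_0})+\sum_{k>k_0}\left(L(\pi_k)-L(\pi_{k-1})\right),
\]
and each term is the signal part of a link. At level $k_0$ we have $b_\ell\le C(NT)^{1/4}$, because $2^{k_0}<2T$ and $T\le N$. At level $k>k_0$,
\[
b_\ell\le C\left(N^{1/4}2^{k/4}+2^{k/2}\right)\left(d(\beta,\B_k)+d(\beta,\B_{k-1})\right).
\]
Summing and using \eqref{E:both}, we find that
\begin{equation}\label{E:quiet}
\sup_\beta\|L(\beta)v\|\le C_1\Lambda\qquad\text{for every quiet }v,
\end{equation}
where $C_1$ is absolute. Part (a) follows from \eqref{E:quiet} and the first conclusion.

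For (b), write $R=R(L)$ and $L(\beta)=\lambda(\beta)f'$. All unit vectors in the kernel of $f'$ are quiet, so $\hat R_{\mathrm{ch}}\le R$. Suppose $R\geq1$ and $S(L)>C_1\Lambda$, and choose $\beta$ with $s_R(L(\beta))>C_1\Lambda$. By the Courant--Fischer theorem, every subspace of codimension less than $R$ contains a unit vector with $\|L(\beta)v\|\ge s_R(L(\beta))$. By \eqref{E:quiet} this vector is not quiet. Hence $\hat R_{\mathrm{ch}}=R$.

For (c) we use Theorem 5.5 of \citet{Dirksen} in the following form. Let $X_1,\dots,X_N$ be iid, and let $\mathcal H$ be a countable class of functions with $\|h(X_1)\|_{\psi_2}\le K$. Let $\gamma$ be its $\gamma_2$ functional for the $\psi_2$ metric. For $x\ge1$, with probability at least $1-e^{-x}$,
\[
\sup_{h\in\mathcal H}\Big|\sum_{i=1}^N\left(h(X_i)^2-\E h(X_i)^2\right)\Big|\le C\left(\gamma^2+K\sqrt N\gamma+K^2(\sqrt{Nx}+x)\right).
\]
Let $X_i$ be the $i$-th row of the error process, and take the functions $\sum_tv_tu_{it}(\beta)$, indexed by $\beta$ and by a countable dense set of unit vectors $v$. Then $K\le C$, and the increments have $\psi_2$ norm at most $C(\|v-\tilde v\|+d(\beta,\tilde\beta))$. By Lemma~2 of \citet{FM}, the $\gamma_2$ functional of a product of two spaces is at most a constant times the sum of their functionals. So $\gamma\le C(\sqrt T+\gamma_2)$. Write $\sigma^2(\beta)=\E u_{11}(\beta)^2$ and take $x=T$. With probability at least $1-e^{-T}$,
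\begin{equation}\label{E:quad}
\sup_{\beta}\sup_{\|v\|=1}\left|\|U(\beta)v\|^2-N\sigma^2(\beta)\right|\le\eta^2:=C\left(\sqrt{NT}+\sqrt N\gamma_2+\gamma_2^2\right).
\end{equation}

Put $q=\lceil T/2\rceil$, so that $R<q\le T-R$ for $R=R(L)$, and define
\[
\hat R=\#\left\{l<q:\ \sup_\beta\left[s_l(Y(\beta))^2-s_q(Y(\beta))^2\right]>2\eta^2\right\}.
\]
The matrices $Y(\beta)$ and $U(\beta)$ agree on the kernel of $L(\beta)$, which has dimension at least $T-R$. By \eqref{E:quad} and the Courant--Fischer theorem, for every $\beta$,
\[
s_l(Y(\beta))^2\le N\sigma^2(\beta)+\eta^2\quad(l>R),\qquad
s_l(Y(\beta))^2\ge N\sigma^2(\beta)-\eta^2\quad(l\le T-R).
\]
Both inequalities apply to $l=q$. Hence no index $l>R$ is counted.

If $R\ge1$ and $S(L)\ge\theta$, choose a nonrandom $\beta^*$ in the countable dense set with $s_R(L(\beta^*))\ge\theta/2$. Apply Lemma~\ref{L:one} at $\beta^*$ with $x=T$ and $\rho=1$. Outside a further event of probability $e^{-T}$,
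\[
s_R(Y(\beta^*))^2-s_q(Y(\beta^*))^2\ge\theta^2/8-2C_0\sqrt{NT}-\eta^2 .
\]
This exceeds $2\eta^2$ when $\theta\ge C\eta$, and then every $l\le R$ is counted. The total failure probability is at most $2e^{-T}<1/4$.
\end{proof}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] The two bounds in (c) have the same order if $\gamma_2\le C(\sqrt T+\gamma_4^2)$, and also if $\gamma_2\ge c\sqrt N$. This covers every fixed space with $\gamma_2<\infty$ once $T$ is large.

\item[(ii)] For the Euclidean ball of radius $1/2$ in $\R^p$ we have $\gamma_4^2\asymp\gamma_2\asymp\sqrt p$. So for all $N\ge T\ge3$ and all $p$,
\[
\theta^*(\cUi,\cL)\asymp\left(N(T+p)\right)^{1/4}+\sqrt p,\qquad\theta^*(\cU,\cL)\asymp\sqrt{N+p}.
\]
With iid errors the dimension of the parameter starts to matter at $p\asymp T$, whereas in \eqref{E:FM} it has no effect on the order until $p\asymp N$.
\end{itemize}

\section{An illustration}\label{S:example}

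One might hope to reach $\Lambda$ just by choosing the threshold of $\hat R_{\mathrm{FM}}$ more carefully. The following example shows that this is impossible, even when the error law is known.

Let $\B$ consist of $\lceil e^N\rceil$ points at mutual distance $r=(T/N)^{1/4}$. Taking $\B_k$ to be a single point until $2^{2^k}\ge|\B|$, and all of $\B$ afterwards, gives $\gamma_\alpha\le CrN^{1/\alpha}$. Hence $\Lambda\asymp(NT)^{1/4}$. Let
\[
U(\beta)=Z(\beta)/3,\qquad Z(\beta)=G+rG_\beta,
\]
where $G$ and the $G_\beta$ are independent matrices with iid standard normal entries. This law is in $\cUi$. Fix a point $\beta^*$ and unit vectors $\lambda,f$. Let $L(\beta^*)=\theta\lambda f'$, and let $L(\beta)=0$ elsewhere. By Theorem~\ref{T:iid}, $\hat R_{\mathrm{ch}}$ finds this factor with probability at least $1-e^{-T}$ once $\theta\ge C(NT)^{1/4}$.

\begin{prop}
In this example, let $T/N\to0$ and $\theta\le\frac15(N/T)^{1/8}(NT)^{1/4}$. Then the total variation distance between the laws of $\max_\beta\|Y(\beta)\|$ with and without the factor tends to zero. In particular, no nonrandom threshold makes $\hat R_{\mathrm{FM}}$ consistent in both cases.
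\end{prop}
\begin{proof}
Let $\xi$ and $\xi_\beta$ be the first columns of $G$ and $G_\beta$. Given $\xi$, the variables $\xi'\xi_\beta/\|\xi\|$ are iid standard normal. Their maximum over $\beta\ne\beta^*$ exceeds $\sqrt N$ with probability tending to one. Projecting the first column of $Z(\beta)$ on $\xi$, we get on this event
\[
\max_{\beta\ne\beta^*}\|Z(\beta)\|^2\ge\left(\|\xi\|+r\sqrt N\right)^2\ge N+2rN-O_p(\sqrt N).
\]
The entries of $Z(\beta^*)$ are iid normal with variance $1+r^2$, and $r^2N=\sqrt{NT}$. The standard bound $\sqrt N+\sqrt T+O_p(1)$ for the norm of a standard Gaussian matrix gives $\|Z(\beta^*)\|^2\le N+O_p(\sqrt{NT})$. Also $\|Z(\beta^*)'\lambda\|^2=O_p(T)$, and $\theta^2\le rN/25$. Therefore
\[
\|Z(\beta^*)+3\theta\lambda f'\|^2\le\|Z(\beta^*)\|^2+\|Z(\beta^*)'\lambda\|^2+18\theta^2\le N+rN+O_p(\sqrt{NT}).
\]
Now $\sqrt{NT}=o(rN)$. So with probability tending to one the maximum of $\|Y(\beta)\|$ is attained away from $\beta^*$, both with and without the factor. Using the same errors in the two cases, the two maxima then coincide.
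\end{proof}

\section{Conclusion}\label{S:concl}

On every separable metric space, suitable iid Gaussian errors hide a factor of strength proportional to $(NT)^{1/4}+N^{1/4}\gamma_4+\gamma_2$ from all procedures. The rate that follows from the uniform operator norm bound of \citet{FM} is minimax under their assumptions. With iid errors it can be improved in unbalanced panels, and the lower bound gives the exact extent of the improvement for detection and for counting common factors. Whether $\gamma_4$ also suffices for counting when the factors vary freely with $\beta$ remains open.

\appendix

\section{Proof of Theorem~\ref{T:tree}}\label{A:tree}

Write $F=F_\alpha$ and assume that $F(\B)<\infty$. The function $F$ is increasing in its set argument. Put $\rho_j=6^{-j}$ for $j\ge-1$, and let $K(\beta,\rho)$ denote a closed ball.

Suppose that $\beta_1,\dots,\beta_m$ are at mutual distance at least $\rho_{j+1}$. With $r=\rho_{j+1}/3$, the balls $K(\beta_l,\rho_{j+2})$ have diameter at most $r$ and mutual distance at least $2r$. Joining nearly optimal trees in these balls under a common root gives
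\begin{equation}\label{E:growth}
F\Big(\bigcup_{l\le m}K(\beta_l,\rho_{j+2})\Big)\ge\tfrac13\rho_{j+1}(\log m)^{1/\alpha}+\min_{l\le m}F\left(K(\beta_l,\rho_{j+2})\right).
\end{equation}
For $m=1$ this is trivial.

We construct nested finite partitions of $\B$ whose cells at stage $j$ have diameter at most $2\rho_j$. The only cell at stage $0$ is $\B$. A cell $A$ at stage $j$ is split as follows. Put $E_1=A$. As long as $E_i$ is nonempty, choose $\beta_i\in E_i$ with
\[
F\left(K(\beta_i,\rho_{j+2})\right)\ge\sup_{\beta\in E_i}F\left(K(\beta,\rho_{j+2})\right)-\rho_j .
\]
Declare $E_i\cap K(\beta_i,\rho_{j+1})$ to be the $i$-th piece of $A$, and put $E_{i+1}=E_i\setminus K(\beta_i,\rho_{j+1})$. The points $\beta_i$ are $\rho_{j+1}$-separated. So the procedure stops, by \eqref{E:growth} and $F(\B)<\infty$.

Fix $\beta\in\B$. Let $i_j$ be the index of the piece containing $\beta$ when its stage $j$ cell is split, and put $\phi_j=F(K(\beta,\rho_j))$. For $l\le i_j$ we have $\beta\in E_l$, so $F(K(\beta_l,\rho_{j+2}))\ge\phi_{j+2}-\rho_j$. All these balls lie in $K(\beta,\rho_{j-1})$, since $2\rho_j+\rho_{j+2}\le\rho_{j-1}$. Thus \eqref{E:growth} yields
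\[
\tfrac1{18}\rho_j(\log i_j)^{1/\alpha}\le\phi_{j-1}-\phi_{j+2}+\rho_j .
\]
Summing over $j\geq 0$ gives
\begin{equation}\label{E:telescope}
\sum_{j\ge0}\rho_j(\log i_j)^{1/\alpha}\le18\left(3F(\B)+\tfrac65\right).
\end{equation}

It remains to produce an admissible sequence. Give $\B$ weight one, and give the $i$-th piece of a cell of weight $w$ the weight $w/(4i^2)$. The pieces of a cell carry less than half of its weight, so the weights of all cells at all stages sum to at most $2$. Choose a point in each cell. Let $\B_k$ consist of the points chosen in cells of weight at least $2^{1-2^k}$. This sequence is admissible.

The stage $j$ cell of $\beta$ has weight $2^{1-h_j}$, where
\[
h_j=1+\sum_{l<j}\log_2(4i_l^2).
\]
Hence $d(\beta,\B_k)\le2\rho_j$ whenever $2^k\ge h_j$. Since $h_0=1$ and $h_j$ increases to infinity,
\[
\sum_{k\ge0}2^{k/\alpha}d(\beta,\B_k)\le\sum_{j\ge0}2\rho_j\sum_{k:\ h_j\le2^k<h_{j+1}}2^{k/\alpha}\le C\sum_{j\ge0}\rho_jh_{j+1}^{1/\alpha}.
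\]
Subadditivity of $t\mapsto t^{1/\alpha}$ gives $h_{j+1}^{1/\alpha}\le C\sum_{l\le j}\left(1+(\log i_l)^{1/\alpha}\right)$. Exchanging the order of summation and using \eqref{E:telescope}, we bound the last display by $C(1+F(\B))$, uniformly in $\beta$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{L:one}}\label{A:one}

We use standard facts about sub-Gaussian variables and nets; see Chapters 2 and 4 of \citet{Vershynin}. For a fixed unit vector $v$, the coordinates of $Wv$ are independent and centered, with variance $\tau^2$ and $\psi_2$ norm at most $C\rho$. Bernstein's inequality gives, for $y>0$,
\[
\Prb\left(\left|\|Wv\|^2-N\tau^2\right|>C\rho^2(\sqrt{Ny}+y)\right)\le2e^{-y}.
\]
Take $y=8x$, and apply a union bound over a $1/4$-net of the unit sphere of $\R^T$ with at most $9^T$ points. With probability at least $1-e^{-x}/2$,
\[
\|W'W-N\tau^2I\|\le C\rho^2(\sqrt{Nx}+x).
\]

Let $P$ be the orthogonal projection on the column space of $M$, which has dimension at most $T$. For fixed unit vectors $z,v$ we have $\Prb(|z'Wv|>C\rho\sqrt y)\le2e^{-y}$. Take $y=8x$ again, and use $1/4$-nets of the unit spheres of that column space and of $\R^T$. This gives $\|PW\|\le C\rho\sqrt x$ with probability at least $1-e^{-x}/2$.

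Finally, for every unit vector $v$,
\[
\|(M+W)v\|^2=\|Mv\|^2+2(Mv)'PWv+\|Wv\|^2,\qquad
2|(Mv)'PWv|\le\tfrac12\|Mv\|^2+2\|PW\|^2 .
\]
Together with the two bounds above, this proves \eqref{E:one}. \hfill$\blacksquare$

\end{document}
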